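# The Sharp Uniform Mixing Rate for Adaptive Filtering with Bounded Regressors Under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly the signals of a least mean squares filter with constant stepsize $\varepsilon$ may mix before its usual accuracy is lost. The signals are stationary, the regressors are bounded with a nonsingular second moment matrix, and the outputs have a moment of order greater than two. The linear model need not be correct. Fitzpatrick, Yin, and Wang obtained a mean square error $O(\varepsilon)$ about the biased limit, and stability in distribution, when the uniform mixing coefficients satisfy $\sum\psi_n^{1/2}<\infty$. We prove both conclusions under
$$\sum_{n\ge2}\frac{\psi_n}{n\sqrt{\log n}}<\infty .$$
For every nonincreasing rate tending to zero for which this series diverges, we construct a bounded input, mixing at least that fast, for which both conclusions fail. The plant in the example is scalar and noise free, with quadratic mismatch. The proofs rest on a sharp variance bound for uniformly mixing sequences with more than two moments. For such sequences it replaces the borderline rate $(\log n)^{-2}$ of Ibragimov's condition by the optimal one, $(\log n)^{-1/2}$.

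**Key words.** adaptive filtering, model mismatch, uniform mixing, recurrence, stability in distribution

**AMS subject classifications.** 93E15, 93E24, 60F17, 60G10, 62L20

## 1. Introduction

When an adaptive filter fits a linear model to a nonlinear plant, the residual is a function of the input. It therefore carries the memory of the input, even if the measurement noise is white or absent. The accuracy of the filter depends on how quickly this memory fades.

Fitzpatrick, Yin, and Wang [6] studied the least mean squares (LMS) algorithm in this situation. For bounded signals whose uniform mixing coefficients satisfy $\sum\psi_n^{1/2}<\infty$, they obtained a mean square error of the order of the stepsize, positive recurrence, and stability in distribution (Theorems 4.2, 4.4, and 5.7 there). How much of the mixing hypothesis does each conclusion need? How large can the error become when the hypothesis fails?

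Part of the answer is known. Exponential stability of the homogeneous LMS recursion requires no particular mixing rate [7, 9], so the difficulty lies in the growth of the accumulated residual. For bounded signals, the criterion of Maxwell and Woodroofe [16] gives linear growth of its variance when $\sum\psi_n/\sqrt n<\infty$. Ibragimov's theorem on maximal correlation [10] gives it under the much weaker condition
$$\sum_n \psi_n^{1/2}/n<\infty, \tag{1.1}$$
and needs only second moments. This is the weakest published condition on $\psi_n$ that we know for this purpose; see [3] for the general theory. With no rate, a variance that tends to infinity is known to be $n$ times a slowly varying function [11]. In another direction, Li and Wu [15] recently obtained Gaussian approximations in cases where unbounded dependent regressors destroy all stationary moments.

We show that the quantity governing the worst case is
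$$\Lambda(x)=\sum_{2\le n\le x}\frac{\psi_n}{n\sqrt{\log n}}. \tag{1.2}$$
Suppose that the signals are stationary, the regressors are bounded with a nonsingular second moment matrix, and the outputs have a moment of order $p>2$. Let $\mathcal E(\varepsilon)$ be the steady-state mean square error about the biased limit. Our results are as follows, with absolute constants $c_1,c_2>0$.

1. For small $\varepsilon$, we have $\mathcal E(\varepsilon)\le C\varepsilon\exp(c_1\Lambda(1/\varepsilon))$. If $\Lambda(\infty)<\infty$, the error divided by $\sqrt\varepsilon$ is also stable in distribution.
2. For every rate with $\Lambda(\infty)=\infty$, there is a bounded input for which the steady-state error divided by $\sqrt\varepsilon$ diverges in probability. Moreover, $\mathcal E(\varepsilon)\ge\varepsilon\exp(c_2\Lambda(1/\varepsilon))$ along a sequence of stepsizes tending to zero.
3. If the outputs are also bounded, mean return times to a fixed ball are bounded uniformly in small $\varepsilon$, whatever the rate.

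For example, let $\psi_n=(\log n)^{-a}$ for large $n$. The hypothesis of [6] holds for no $a$, and (1.1) requires $a>2$. The exact requirement is $a>1/2$.

The gain comes from treating many time scales together. One mixing coefficient controls the entire future, so the past cannot exert its greatest possible influence on all scales at once. We prove that $k$ dyadic scales together receive an influence of order $\psi\sqrt k$. The example is a cascade of weak saturating filters, one for each scale, which attains this order.

Section 2 gives the formulation and some standard estimates. Section 3 proves the variance bound. Sections 4 and 5 apply it to weak stability and stability in distribution. Section 6 constructs the example, and section 7 discusses consequences and limitations.

## 2. Preliminary considerations

### 2.1. The algorithm and the assumptions

The observations and the algorithm are
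$$y_n=\varphi_n'\theta_*+\widetilde\Delta(\theta_*,\varphi_n)+\zeta_n,\qquad \theta_{n+1}=\theta_n+\varepsilon\varphi_n(y_n-\varphi_n'\theta_n).$$
Here $\varphi_n\in\mathbb R^r$ is the regressor, $\widetilde\Delta$ the mismatch, and $\zeta_n$ the noise. The initial value $\theta_0$ is fixed. The algorithm uses the data only through $D_n=(\varphi_n\varphi_n',\varphi_ny_n)$. Put $\mathcal F_m=\sigma(D_i:i\le m)$ and $\mathcal F^m=\sigma(D_i:i\ge m)$.

A *rate* is a nonincreasing sequence $\psi_n=\psi(n)$ in $[0,1]$ that tends to zero. We use two conditions.

**(A1)** The sequence $\{D_n:n\in\mathbb Z\}$ is strictly stationary, $\varphi_n$ is bounded, $R=E\varphi_n\varphi_n'$ has smallest eigenvalue $\lambda_0>0$, and $E|\varphi_ny_n|^p<\infty$ for some $p>2$.

**(A2)** For a rate $\psi$, we have $|P(B\mid\mathcal F_m)-P(B)|\le\psi_n$ almost surely whenever $n\ge1$ and $B\in\mathcal F^{m+n}$.

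The biased limit is $\theta_b=R^{-1}E\varphi_ny_n$. With $\widetilde\theta_n=\theta_n-\theta_b$,
$$\widetilde\theta_{n+1}=(I-\varepsilon H_n)\widetilde\theta_n+\varepsilon\chi_n,\qquad H_n=\varphi_n\varphi_n',\quad \chi_n=\varphi_n(y_n-\varphi_n'\theta_b). \tag{2.1}$$
The sequence $\chi_n$ is centered and contains both the noise and the mismatch.

*Example 2.1.* The noise-free version of [6, Example 2.1] is
$$\varphi_n=u_n,\qquad y_n=(u_n+\lambda u_n^2)\theta_*,\qquad \lambda\theta_*\ne0.$$
If $Eu_n^3=0$, then $\theta_b=\theta_*$ and $\chi_n=\lambda\theta_*u_n^3$. Our lower bounds are attained on this plant.

Throughout, $c,c_1,c_2$ denote positive absolute constants. Positive constants $C,\kappa$ may depend on the law of the data, on $\psi$, and on $\theta_0$, but not on $\varepsilon$ or on time and scale indices. The $L^q$ norm is $\|\cdot\|_q$.

### 2.2. A review of standard estimates

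In this subsection and in section 3, $\{D_n\}$ may be any stationary sequence satisfying (A2). Let $X_n$ be a fixed real, centered, square integrable function of $D_n$. Write
$$S(I)=\sum_{i\in I}X_i,\qquad S_n=S((0,n]),\qquad s_n^2=n+ES_n^2,\qquad h(n)=s_n^2/n.$$

If $U$ is $\mathcal F_m$-measurable and $V$ is $\mathcal F^{m+n}$-measurable, the usual mixing inequalities [1, section 20] are
$$|E(V\mid\mathcal F_m)-EV|\le2\psi_n\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le2\psi_n^{1/2}\|U\|_2\|V\|_2. \tag{2.2}$$

By [11, Theorem 18.2.3], if the partial sum variances of a stationary uniformly mixing sequence tend to infinity, they equal $n$ times a function that is slowly varying on the positive half-line. Apply this after adding independent random signs to the $X_n$. It shows that $h$ is slowly varying. Potter's bounds [2, Theorem 1.5.6] then give an $n_0$ such that
$$\tfrac12(n/m)^{2/5}\le s_n/s_m\le2(n/m)^{3/5},\qquad n_0\le m\le n. \tag{2.3}$$
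In particular, $\max_{i\le n}s_i\le Cs_n$.

The next estimates are also classical; see [10, 17]. We include their proofs because we need the constants to be uniform.

**Lemma 2.2.** *For $\gamma>0$ and $q\ge2$,*
$$\|S_n\|_2\le C_\gamma n^{1/2+\gamma}\|X_0\|_2, \tag{2.4}$$
$$\Big\|\max_{i\le n}|S_i|\Big\|_q\le C_q\Big(\max_{i\le n}\|S_i\|_2+\Big\|\max_{i\le n}|X_i|\Big\|_q\Big). \tag{2.5}$$
*The constants depend only on their subscripts and on $\psi$.*

*Proof.* Inserting a gap of length $m$ and using (2.2) gives
$$\|S_{2n}\|_2\le(2+4\psi_m^{1/2})^{1/2}\|S_n\|_2+2m\|X_0\|_2.$$
Choose $m$ so that the first factor is at most $2^{1/2+\gamma}$. Iteration proves (2.4) for powers of two, and binary expansion proves it in general.

For (2.5), put $M=\max_{i\le n}|S_i|$, $b=\max_{i\le n}|X_i|$, and $s=\max_{i\le n}\|S_i\|_2$. We may assume $0<\|b\|_q<\infty$. Choose $m$ with $\psi_m\le\eta:=3^{-q}/10$. Stop when $|S_i|$ first exceeds $3x$ (respectively, $x$), skip $m-1$ terms, and apply (A2) to the remaining terms. This gives
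$$\begin{aligned}P(M>3x)&\le P(mb>x)+2s^2/x^2+\eta,\\ P(M>3x)&\le P(mb>x)+P(M>x)\{P(M>x)+\eta\}.\end{aligned}$$
For $x_0=\eta^{-1/2}(s+m\|b\|_q)$, the first line gives $P(M>3x_0)\le4\eta$. Integrating the second against $qx^{q-1}$ over $x\ge3x_0$ yields
$$3^{-q}EM^q\le(3x_0)^q+m^qEb^q+5\eta EM^q.$$
The last term is absorbed on the left. □

## 3. Variance growth under uniform mixing

We prepare the variance bound with three lemmas. The first shows that the conditional mean of a long sum is linear in the mixing coefficient, at the scale of the standard deviation of the sum. Its stopping argument is modeled on those of Hoffmann-Jørgensen and of John and Nirenberg.

**Lemma 3.1.** *Let $\eta_1,\dots,\eta_N$ be centered and adapted to $\mathcal G_0\subset\dots\subset\mathcal G_N$. Suppose that $|\eta_l|\le b$ and that every sum of consecutive terms has $L^2$ norm at most $s$. Suppose also that*
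$$|P(B\mid\mathcal G_l)-P(B)|\le\phi\le1/8\qquad\text{for all }l\text{ and }B\in\sigma(\eta_{l+1},\dots,\eta_N).$$
*Then $|E(\eta_1+\dots+\eta_N\mid\mathcal G_0)|\le4\phi(8s+b)$ almost surely.*

*Proof.* Assume $s>0$. Let $r_l=E(\sum_{i>l}\eta_i\mid\mathcal G_l)$, with $r_N=0$, and let $r_*=\max_l\|r_l\|_\infty<\infty$.

Fix $l<N$ and put $T_m=\sum_{l<i\le m}\eta_i$. Let $F$ be the event that some $|T_m|$ exceeds $8s$. Let $\tau$ be the first such index on $F$, and let $\tau=N$ otherwise. On $F$, either $|T_N|>4s$ or $|T_N-T_\tau|>4s$. Conditioning on the value of $\tau$ and using Chebyshev's inequality, we find
$$P(F)\le\tfrac1{16}+(\tfrac1{16}+\phi)P(F).$$
Hence $P(F)\le1/13$ and $P(F\mid\mathcal G_l)\le1/13+1/8$.

Conditioning at time $\tau$, and then taking expectations, gives
$$r_l=E(T_\tau\mid\mathcal G_l)+E(r_\tau1_F\mid\mathcal G_l),\qquad 0=ET_\tau+E(r_\tau1_F).$$
The variable $T_\tau$ is a function of $\eta_{l+1},\dots,\eta_N$ and is bounded by $8s+b$. Subtracting the two identities therefore gives
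$$|r_l|\le2\phi(8s+b)+(\tfrac2{13}+\tfrac18)r_*\le2\phi(8s+b)+\tfrac12r_*.$$
Taking the maximum over $l$ proves the lemma. □

The second lemma says that blocks of very different lengths are nearly orthogonal.

**Lemma 3.2.** *If $I,J$ are integer intervals of lengths $n_0\le a\le b$, respectively, then*
$$|ES(I)S(J)|\le11(a/b)^{1/5}s_as_b.$$

*Proof.* Let $m=\lfloor\sqrt{b/a}\rfloor$. For $0\le i<m$, stationarity gives $ES(I)S(J)=ES(I+ia)S(J+ia)$. By (2.3),
$$\|S(J+ia)-S(J)\|_2\le2\|S_{ia}\|_2\le4s_{ma}.$$
The intervals $I+ia$ tile an interval of length $ma$. Averaging over $i$ gives
$$|ES(I)S(J)|\le\frac{s_{ma}s_b}{m}+4s_as_{ma}\le\big(2m^{-2/5}+8(ma/b)^{2/5}\big)s_as_b.$$
Now use $\frac12\sqrt{b/a}\le m\le\sqrt{b/a}$. □

The third lemma lets us treat normalized blocks as bounded and separated by gaps.

**Lemma 3.3.** *Assume $E|X_0|^p<\infty$ for some $p>2$. Let $k$ be a positive multiple of $4$, let $g=2^{k/4}$, and let $I$ be an interval of length $n\in[2^k,2^{2k}]$. Let $I^\circ$ be $I$ without its first $g$ points. There is a centered function $Y$ of $\{D_i:i\in I^\circ\}$ such that*
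$$|Y|\le k^{1/4},\qquad\|S(I)/s_n-Y\|_2\le Ck^{-2}.$$

*Proof.* Let $\overline X_i$ be $X_i1_{\{|X_i|\le g\}}$ minus its mean. Then $\|X_0-\overline X_0\|_2\le C2^{-k(p-2)/8}$. By (2.4) with $\gamma=(p-2)/32$, every sum of at most $n$ consecutive terms $X_i-\overline X_i$ has $L^2$ norm at most $C\sqrt n\,2^{-k(p-2)/16}$.

Put $W=s_n^{-1}\sum_{i\in I^\circ}\overline X_i$. Since $s_n\ge\sqrt n\ge g^2$,
$$\|S(I)/s_n-W\|_2\le C2^{-k/4}+C2^{-k(p-2)/16}.$$
Inequality (2.5), applied to $\overline X$, gives $\|W\|_{18}\le C$. Let $Y$ be $W1_{\{|W|\le k^{1/4}/2\}}$ minus its mean. Then
$$\|W-Y\|_2^2\le(k^{1/4}/2)^{-16}E|W|^{18}\le Ck^{-4}.\qquad\square$$

**Theorem 3.4.** *Assume (A2) and $E|X_0|^p<\infty$ for some $p>2$. Then*
$$ES_n^2\le Cn\exp(c_1\Lambda(n)),\qquad n\ge1.$$
*If $\Lambda(\infty)<\infty$, then $ES_n^2/n$ converges to a finite limit.*

*Proof.* Let $Z_j=S((-2^j,0])/s_{2^j}$. Expanding the square of a block of length $2^{j+1}$ gives
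$$\frac{h(2^{j+1})}{h(2^j)}=1+\delta_j,\qquad\delta_j=\frac{EZ_jS_{2^j}}{s_{2^j}}. \tag{3.1}$$
We claim that, for all sufficiently large powers of two $k$,
$$\sum_{j=k}^{2k-1}|\delta_j|\le c\sqrt k\,\psi(2^{k/4})+C/k. \tag{3.2}$$

*Step 1. Decomposition of the future.* Let $I_k=(0,2^k]$ and $I_l=(2^{l-1},2^l]$ for $k<l<2k$. Put
$$B_l=S(I_l)/s_{|I_l|},\qquad w_{lj}=s_{|I_l|}/s_{2^j},\qquad k\le l\le j<2k.$$
Then $\delta_j=\sum_{l=k}^jw_{lj}EZ_jB_l$. By (2.3), $w_{lj}\le2\cdot2^{-2(j-l)/5}$, so $\sum_jw_{lj}\le9$.

Let $Y_l$ and $\widehat Z_j$ be the approximations of $B_l$ and $Z_j$ supplied by Lemma 3.3. Define the $\mathcal F_0$-measurable variables
$$A_l=\sum_{j=l}^{2k-1}\operatorname{sgn}(\delta_j)\,w_{lj}\widehat Z_j.$$
For large $k$ we have $|A_l|\le9k^{1/4}$ and $\|A_l\|_2\le18$. The approximation changes each $EZ_jB_l$ by at most $Ck^{-2}$, and the weights total at most $9k$. Thus
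$$\sum_{j=k}^{2k-1}|\delta_j|\le E\sum_lA_lE(Y_l\mid\mathcal F_0)+C/k. \tag{3.3}$$

*Step 2. A joint estimate over the scales.* Lemma 3.2 gives $|EB_lB_m|\le c2^{-|l-m|/5}$. Hence
$$|EY_lY_m|\le c2^{-|l-m|/5}+Ck^{-2}.$$
For large $k$, the absolute row sums of this Gram matrix are bounded by an absolute constant. Therefore $\|\sum_la_lY_l\|_2\le c|a|$ for every $a\in\mathbb R^k$, and the same bound holds for partial sums.

Apply Lemma 3.1 to the variables $a_lY_l$ and the filtration $\mathcal F_0,\mathcal F_{2^k},\dots,\mathcal F_{2^{2k-1}}$. Because each block omits its first $g=2^{k/4}$ points, we may take $\phi=\psi_g$. We obtain
$$\Big|\sum_la_lE(Y_l\mid\mathcal F_0)\Big|\le c\psi_g\big(|a|+k^{1/4}\max_l|a_l|\big).$$
Outside one null set, this holds for all rational $a$, and hence for all $a$. We may therefore substitute $a=(A_l)$. Since $E|A|\le18\sqrt k$ and $k^{1/4}\max_l|A_l|\le9\sqrt k$, inequality (3.3) gives (3.2).

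*Step 3. Summation.* Monotonicity of $\psi$ and comparison with an integral give, for large $k$,
$$\sqrt k\,\psi(2^{k/4})\le c\{\Lambda(2^{k/4})-\Lambda(2^{k/8})\}.$$
Summing (3.2) over powers of two yields $\sum_{j<J}|\delta_j|\le C+c_1\Lambda(2^J)$. The variance bound now follows from (3.1) and (2.3).

If $\Lambda(\infty)<\infty$, then $\sum|\delta_j|<\infty$, so $h(2^j)$ converges. Slow variation gives $h(n)/h(2^j)\to1$ uniformly for $2^j\le n\le2^{j+1}$. Hence $h(n)$ converges. □

## 4. Weak stability

We return to (2.1). In this section and the next,
$$S_n=\chi_1+\dots+\chi_n,\qquad s_n^2=nh(n)=n+E|S_n|^2,\qquad N=\lfloor1/\varepsilon\rfloor.$$
This $h$ is the average of the corresponding functions for the coordinates of $\sqrt r\,\chi_n$. It is therefore slowly varying, (2.3) remains valid, and
$$h(n)\le Ce^{c_1\Lambda(n)},\qquad\Big\|\max_{i\le n}|S_i|\Big\|_p\le Cs_n. \tag{4.1}$$
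The passage from these estimates to the algorithm uses familiar methods; compare [7, 8, 14].

### 4.1. Mean square error of the adaptive algorithm

**Theorem 4.1.** *Assume (A1) and (A2), and put $p'=(p+2)/2$. For all sufficiently small $\varepsilon$, (2.1) has a stationary solution $\vartheta_n$ with*
$$\|\vartheta_n\|_{p'}\le C\varepsilon s_N,\qquad\|\widetilde\theta_n-\vartheta_n\|_2\le Ce^{-\kappa\varepsilon n}. \tag{4.2}$$
*Consequently,*
$$\mathcal E(\varepsilon):=\lim_{n\to\infty}E|\theta_n-\theta_b|^2\le C\varepsilon\exp(c_1\Lambda(1/\varepsilon)).$$
*In particular, $\mathcal E(\varepsilon)=O(\varepsilon)$ if $\Lambda(\infty)<\infty$.*

*Proof.* Let $\Phi(n,m)=(I-\varepsilon H_{n-1})\cdots(I-\varepsilon H_m)$, with $\Phi(n,n)=I$. For small $\varepsilon$, every factor is a contraction. By (2.2), since $\sum_{i\le L}\psi_i=o(L)$, we can fix $L$ with
$$E(H_n+\dots+H_{n+L-1}\mid\mathcal F_{n-1})\ge\tfrac34L\lambda_0I.$$
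Expanding the product gives, for small $\varepsilon$,
$$E\big(\Phi(n+L,n)'\Phi(n+L,n)\mid\mathcal F_{n-1}\big)\le(1-\varepsilon L\lambda_0)I.$$
Iterating and using $|\Phi|\le1$, we get
$$E|\Phi(n+i,n)|^q\le Ce^{-\lambda_0\varepsilon i},\qquad q\ge2. \tag{4.3}$$

Put $P_i=\Phi(n,n-i)$ and $U_i=\chi_{n-1}+\dots+\chi_{n-i}$. Define
$$\vartheta_n=\varepsilon\sum_{i\ge1}P_{i-1}\chi_{n-i}=\varepsilon^2\sum_{i\ge1}P_{i-1}H_{n-i}U_i.$$
The series converge in $L^{p'}$ by Hölder's inequality and (4.3). Their equality is summation by parts, using $P_{i-1}-P_i=\varepsilon P_{i-1}H_{n-i}$. The first series is a stationary solution of (2.1).

By (2.3), $s_i\le C(1+i/N)s_N$. The second series and (4.1) thus give
$$\|\vartheta_n\|_{p'}\le C\varepsilon^2\sum_{i\ge1}e^{-\kappa\varepsilon i}s_i\le C\varepsilon s_N.$$
The other bound in (4.2) follows from $\widetilde\theta_n-\vartheta_n=\Phi(n,0)(\widetilde\theta_0-\vartheta_0)$, Hölder's inequality, and (4.3). Finally, $\mathcal E(\varepsilon)=E|\vartheta_0|^2\le C\varepsilon h(N)$. □

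### 4.2. Recurrence of the adaptive algorithm

Recurrence is insensitive to the mixing rate. A Lyapunov argument over blocks of fixed length is enough to show this.

**Theorem 4.2.** *Assume (A1) and (A2), and let $y_n$ be bounded. Fix $a>0$ and put $\tau_n=\inf\{m\ge n:|\widetilde\theta_m|\le a\}$. There are $C_a,\varepsilon_a>0$ such that, for $\varepsilon\le\varepsilon_a$ and $n\ge1$,*
$$E(\tau_n-n\mid\mathcal F_{n-1})\le C_a\quad\text{on }\{|\widetilde\theta_{n-1}|\le a<|\widetilde\theta_n|\}.$$

*Proof.* On $\{|\widetilde\theta_m|>a\}$, expansion of (2.1) and (2.2) give
$$E(|\widetilde\theta_{m+L}|^2\mid\mathcal F_{m-1})\le|\widetilde\theta_m|^2\Big(1-2\varepsilon L\lambda_0+C_a\varepsilon\sum_{i\le L}\psi_i+C_{a,L}\varepsilon^2\Big).$$
Choose $L$ large and then $\varepsilon$ small. The right side is then at most $|\widetilde\theta_m|^2-\varepsilon L\lambda_0a^2$.

Let $\nu$ be the first $i$ with $|\widetilde\theta_{n+iL}|\le a$. On the event in the statement, boundedness gives $|\widetilde\theta_n|\le a+O(\varepsilon)$ and $|\widetilde\theta_{n+iL}|\ge a-O(\varepsilon)$ for $i\le\nu$. Summing the drift inequality up to $\nu\wedge M$ yields
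$$\varepsilon L\lambda_0a^2\,E(\nu\wedge M\mid\mathcal F_{n-1})=O(\varepsilon),$$
uniformly in $n$ and $M$. Let $M\to\infty$ and use $\tau_n-n\le L\nu$. □

## 5. Stability in distribution

We first identify the limit with the normalization $\varepsilon s_N$. This requires no rate and will also be used for the example.

**Lemma 5.1.** *Assume (A1) and (A2). Let $\varepsilon\to0$ along a sequence for which $ES_NS_N'/s_N^2\to\Gamma$. Then $Y^\varepsilon(t)=\vartheta_{\lfloor t/\varepsilon\rfloor}/(\varepsilon s_N)$ converges weakly in $D[0,\infty)$ to the stationary solution of*
$$dY=-RY\,dt+\Gamma^{1/2}dw,$$
*where $w$ is a standard Brownian motion. The second moments at time zero also converge.*

*Proof.* Let $W^\varepsilon(t)=s_N^{-1}\sum_{0\le i<\lfloor t/\varepsilon\rfloor}\chi_i$. By (4.1) and slow variation,
$$\limsup_{\varepsilon\to0}\ \sup_t\ E\sup_{t\le u\le t+\delta}|W^\varepsilon(u)-W^\varepsilon(t)|^p\le C\delta^{p/2}.$$
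Since $p>2$, the processes $W^\varepsilon$ are tight and their limits are continuous [1, Theorem 15.5].

Any limit $W$ has stationary increments. By (A2), its increments over separated intervals are independent, and continuity extends this to adjacent intervals. Uniform integrability gives $EW(1)=0$ and $EW(1)W(1)'=\Gamma$. Thus $W$ is a Brownian motion with covariance $\Gamma t$.

Equation (2.1) reads
$$Y^\varepsilon(t)=Y^\varepsilon(0)-\varepsilon\sum_{0\le i<\lfloor t/\varepsilon\rfloor}H_iY^\varepsilon(i\varepsilon)+W^\varepsilon(t).$$
The initial values are tight by (4.2), and $H_i$ is bounded. Gronwall's inequality shows that $Y^\varepsilon$ is tight with continuous limits. Freeze $Y^\varepsilon$ on the intervals of a fine partition and apply the ergodic theorem to $H_i$ on each interval. It follows that every joint limit satisfies
$$Y(t)=Y(0)-\int_0^tRY(u)\,du+W(t).$$
Hence $Y(t)=e^{-Rt}Y(0)+\int_0^te^{-R(t-u)}dW(u)$. The limit $Y$ inherits stationarity from $\vartheta_n$, so shifting time to infinity identifies its law. The $L^{p'}$ bound in (4.2) gives convergence of the second moments. □

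**Theorem 5.2.** *Assume (A1), (A2), and $\Lambda(\infty)<\infty$. Then $\Sigma=\lim_nES_nS_n'/n$ exists. If $\varepsilon n_\varepsilon/\log(1/\varepsilon)\to\infty$, the process*
$$\varepsilon^{-1/2}\big(\theta_{n_\varepsilon+\lfloor t/\varepsilon\rfloor}-\theta_b\big),\qquad t\ge0,$$
*converges weakly, as $\varepsilon\to0$, to the stationary solution of $dY=-RY\,dt+\Sigma^{1/2}dw$.*

*Proof.* Theorem 3.4 and polarization give $\Sigma$. Thus $h(N)\to1+\operatorname{tr}\Sigma$, and Lemma 5.1 proves the assertion for the stationary solution. Since the factors $I-\varepsilon H_n$ are contractions,
$$\sup_{n\ge n_\varepsilon}|\widetilde\theta_n-\vartheta_n|\le|\widetilde\theta_{n_\varepsilon}-\vartheta_{n_\varepsilon}|.$$
By (4.2), the right side is $o(\sqrt\varepsilon)$ in $L^2$. □

## 6. Sharpness of the mixing condition

### 6.1. A cascade of saturating filters

Let $\xi_n$, $n\in\mathbb Z$, be independent with density $f(x)=\cos^2(\pi x/2)1_{\{|x|\le1\}}$. Its Fisher information is $\pi^2$. Choose gains with
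$$0\le\rho_j\le1/16,\qquad\sum_{j\ge1}\rho_j^2\le1/100. \tag{6.1}$$
For a real sequence $x$, define
$$(F_jx)_n=x_n+\rho_j2^{-j/2}\tanh\Big(2^{-j/2}\sum_{i=1}^{2^j}x_{n-i}\Big).$$
In the supremum norm, $F_j$ has Lipschitz constant at most $17/16$ and moves each sequence by at most $\rho_j2^{-j/2}$. Since $17/16<\sqrt2$, the limit
$$X=\lim_{J\to\infty}F_1F_2\cdots F_J\xi \tag{6.2}$$
exists uniformly. It is stationary and symmetric in law, and $|X_n|\le2$.

Weak nonlinear influences from windows of growing length appear in the chains of Bramson and Kalikow [4]. The use of Hellinger integrals to compare two pasts follows Johansson and Öberg [13]. Composing the filters has the effect that their gains multiply in the variance but add in squares in the mixing coefficient.

**Lemma 6.1.** *The uniform mixing coefficient of $X$ at lag $n$ is at most*
$$10\Big(\sum_{j:\,2^{j+1}>n}\rho_j^2\Big)^{1/2}.$$

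*Proof.* A bound $\phi$ on this coefficient is equivalent to $|EUV-EU\,EV|\le\phi\,EU$ for continuous $[0,1]$-valued functions $U$ and $V$ of finitely many past and future coordinates, respectively. This inequality passes to the limit in (6.2). It therefore suffices to treat large finite $J$.

Put $x^J=\xi$ and $x^{j-1}=F_jx^j$. Let $m\ge0$ be the largest integer with $2^{m+1}-1\le n$. The total memory of $F_1\cdots F_m$ is $2^{m+1}-2$, so $(x_i^0)_{i\ge n}$ is a function of $(x_t^m)_{t\ge1}$.

Set $\rho^2=\sum_{j>m}\rho_j^2$, and note that $j>m$ implies $2^{j+1}>n$. Fix $T$ and two values of the past $(\xi_i)_{i\le0}$. It suffices to show that the two conditional laws of $(x_1^m,\dots,x_T^m)$ differ by at most $10\rho$ on every event.

With the past fixed, $x_t^m-\xi_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. The map from innovations to outputs is thus a triangular bijection of $\mathbb R^T$ with Jacobian one. The two conditional densities at $v\in\mathbb R^T$ have the forms
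$$\prod_{t\le T}f(v_t-\mu_t),\qquad\prod_{t\le T}f(v_t-\bar\mu_t),$$
where $\mu_t$ and $\bar\mu_t$ are functions of $v_1,\dots,v_{t-1}$. We claim that, for every $v$,
$$\sum_{t\le T}(\mu_t-\bar\mu_t)^2\le36\rho^2. \tag{6.3}$$

Let $x^j$ and $\bar x^j$ be the intermediate sequences that produce $v$ from the two pasts. On $\{1,\dots,T\}$, put $d^j=x^j-\bar x^j$ and $w^j=d^j-d^{j-1}$. Then $d^m=0$ and $d^J=\bar\mu-\mu$. Since $\tanh$ is bounded by one and is $1$-Lipschitz,
$$|w_t^j|\le2\rho_j2^{-j/2}\ \text{ for all }t,\qquad |w_t^j|\le\rho_j2^{-j}\sum_{i=1}^{2^j}|d_{t-i}^j|\ \text{ for }t>2^j.$$
Consequently $|w^j|_{\ell^1}\le2\rho_j2^{j/2}+\rho_j|d^j|_{\ell^1}$, and
$$(1-\rho_j)|d^j|_{\ell^1}\le|d^{j-1}|_{\ell^1}+2\rho_j2^{j/2}.$$
Because $2^{-1/2}+2\rho_j\le1-\rho_j$, induction gives $|d^j|_{\ell^1}\le2^{j/2}$. Hence $|w^j|_{\ell^1}\le3\rho_j2^{j/2}$. Expand the square of $d^J=\sum_jw^j$, using the $\ell^1$ bound at the smaller index and the uniform bound at the larger. This gives
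$$|d^J|_{\ell^2}^2\le6\sum_{i,j>m}\rho_i\rho_j2^{-|i-j|/2}\le36\rho^2,$$
which is (6.3).

Since $\int((\sqrt f)')^2=\pi^2/4$, the one-step affinities satisfy
$$a_t:=\int\sqrt{f(u-\mu_t)f(u-\bar\mu_t)}\,du\ge1-\frac{\pi^2}8(\mu_t-\bar\mu_t)^2>0.$$
The affinity $\alpha$ of the two joint laws is the mean of $\prod_ta_t$ under the law with transition densities $a_t^{-1}\sqrt{f(\cdot-\mu_t)f(\cdot-\bar\mu_t)}$. By (6.3), $\alpha\ge1-\frac92\pi^2\rho^2$. The total variation distance is at most $\sqrt{2(1-\alpha)}\le3\pi\rho\le10\rho$. □

**Lemma 6.2.** *If $n\ge2^{L+2}$, then*
$$E(X_1+\dots+X_n)^2\ge\frac{\lfloor n/2\rfloor}{\pi^2}\exp\Big(e^{-4}\sum_{j\le L}\rho_j\Big).$$

*Proof.* Again it suffices to treat finite $J\ge L$. Let $G=x_1^0+\dots+x_n^0$. The scores $-f'(\xi_t)/f(\xi_t)$ are orthogonal with second moment $\pi^2$. Integration by parts and Bessel's inequality give the Cramér–Rao type bound (compare [5])
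$$EG^2\ge\pi^{-2}\sum_t(E\,\partial G/\partial\xi_t)^2. \tag{6.4}$$

Put $z_t^j=2^{-j/2}\sum_{i=1}^{2^j}x_{t-i}^j$. The Jacobian of the cascade is $(I+K_1)\cdots(I+K_J)$, where
$$K_j(t,t-i)=\rho_j2^{-j}\tanh'(z_t^j),\qquad1\le i\le2^j,$$
and the other entries vanish. Since $|x_t^j-\xi_t|\le2^{-j/2}$, we have $E|z_t^j|\le2$. Also, $\tanh'(z)\ge e^{-2|z|}$. For any deterministic indices, Jensen's inequality therefore gives
$$E\prod_{i=1}^d\tanh'(z_{t_i}^{j_i})\ge e^{-4d}. \tag{6.5}$$

Fix $1\le t\le n/2$ and expand the Jacobian product. All terms are nonnegative, so we may keep only those using a set $A\subset\{1,\dots,L\}$ of the matrices $K_j$. For each $A$ there are $\prod_{j\in A}2^j$ choices of lags. Each choice leads from $t$ to a time at most $t+2^{L+1}\le n$. By (6.5),
$$E\,\partial G/\partial\xi_t\ge\sum_A\prod_{j\in A}e^{-4}\rho_j=\prod_{j\le L}(1+e^{-4}\rho_j).$$
Insert this in (6.4) and use $(1+x)^2\ge e^x$ for $0\le x\le1$. □

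### 6.2. Failure of the conclusions for the recursive algorithm

**Theorem 6.3.** *Let $\psi$ be any rate with $\Lambda(\infty)=\infty$. There is a stationary input with $|u_n|\le2$ for which Example 2.1 satisfies (A1), satisfies (A2) with this rate, and has $\theta_b=\theta_*$. Moreover, the following assertions hold.*

(a) *As $\varepsilon\to0$, we have $\mathcal E(\varepsilon)/\varepsilon\to\infty$. For $n_\varepsilon$ as in Theorem 5.2, $|\theta_{n_\varepsilon}-\theta_*|/\sqrt\varepsilon\to\infty$ in probability.*

(b) *Along a sequence of stepsizes tending to zero,*
$$\mathcal E(\varepsilon)\ge\varepsilon\exp(c_2\Lambda(1/\varepsilon)).$$

(c) *If $\limsup_n\psi(n^2)/\psi(n)<1$, the bound in (b) holds for all sufficiently small $\varepsilon$, with $c_2$ replaced by a positive constant depending on $\psi$.*

*Proof.* For $m\ge0$, put $N_m=2^{2^{m+1}}$ and $\beta_m=\psi(N_m)>0$. Group the indices $m$ according to the interval $(2^{-i-1},2^{-i}]$ that contains $\beta_m$. Each nonempty group is a finite interval of integers. Let $\mathcal M$ be the infinite set of their last elements. For $2^m\le j<2^{m+1}$, define
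$$\rho_j=\tfrac1{16}2^{-m/2}\beta_m1_{\{m\in\mathcal M\}}.$$
Since $\mathcal M$ has one element in each group,
$$\sum_{j\ge2^m}\rho_j^2\le\frac{\beta_m^2}{256}\Big(1+1+\frac14+\frac1{16}+\cdots\Big)\le\frac{\beta_m^2}{100}.$$
In particular, (6.1) holds.

Given $n$, take the least $m$ with $N_m>n$. Every $j\ge1$ with $2^{j+1}>n$ satisfies $j\ge2^m$. By Lemma 6.1, the mixing coefficient of $X$ at lag $n$ is at most $\beta_m\le\psi_n$.

Within a group, the numbers $\beta_m$ differ by a factor of at most two. Summing a geometric series in each group, we obtain, for $M\in\mathcal M$,
$$\Lambda(N_{M+1})-\Lambda(4)\le c\sum_{m\le M}2^{m/2}\beta_m\le7c\sum_{\substack{m\le M\\ m\in\mathcal M}}2^{m/2}\beta_m=112c\sum_{j<2^{M+1}}\rho_j. \tag{6.6}$$
Thus $\sum_j\rho_j=\infty$. Write $v(n)=n^{-1}E(X_1+\dots+X_n)^2$. Lemma 6.2 shows that $v(n)\to\infty$. Taking $L=2^{M+1}-1$ there gives
$$v(n)\ge\kappa\exp(c\Lambda(N_{M+1})),\qquad M\in\mathcal M,\quad n\ge N_{M+1}. \tag{6.7}$$

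Let $u_n$ be the real cube root of $X_n$. Then $R=Eu_n^2>0$ and $Eu_n^3=0$. Hence (A1) and (A2) hold, $\theta_b=\theta_*$, and $\chi_n=\lambda\theta_*X_n$. Lemma 5.1 applies with $\Gamma=1$, because $v(n)\to\infty$. It gives
$$\frac{\vartheta_0}{\sqrt{\varepsilon v(N)}}\Rightarrow\mathcal N\Big(0,\frac{\lambda^2\theta_*^2}{2R}\Big),\qquad\mathcal E(\varepsilon)\sim\frac{\lambda^2\theta_*^2}{2R}\,\varepsilon v(N). \tag{6.8}$$
Together with (4.2), this proves (a).

For (b), take $\varepsilon=1/N_{M+1}$ in (6.7) and (6.8). Constant factors are absorbed by decreasing the constant in the exponent, since $\Lambda\to\infty$.

Under the hypothesis of (c), the groups have bounded size, so $\mathcal M$ has bounded gaps. Given large $n$, take the largest $M\in\mathcal M$ with $N_{M+1}\le n$. Monotonicity of $\beta_m$ gives
$$\Lambda(n)\le\Lambda(4)+C\sum_{m\le M}2^{m/2}\beta_m,$$
where $C$ depends only on $\psi$. Now apply (6.6), Lemma 6.2, and (6.8). □

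## 7. Ramifications and further remarks

### 7.1. Logarithmic rates

Let $\psi_n=(\log n)^{-a}$ for large $n$. The hypothesis of Theorem 6.3(c) holds, and the worst behavior over signals satisfying (A1) and (A2) is as follows.

| Exponent | Worst-case order of $\mathcal E(\varepsilon)$ | Stability in distribution at scale $\sqrt\varepsilon$ |
|---|---|---|
| $a>1/2$ | $\varepsilon$ | always holds |
| $a=1/2$ | $\varepsilon(\log(1/\varepsilon))^{\Theta(1)}$ | can fail |
| $0<a<1/2$ | $\varepsilon\exp\{\Theta((\log(1/\varepsilon))^{1/2-a})\}$ | can fail |

### 7.2. Mixing without a prescribed rate

Every rate satisfies $\Lambda(n)=o(\sqrt{\log n})$. By Theorem 3.4, every centered, stationary, uniformly mixing sequence with a moment of order greater than two therefore satisfies
$$ES_n^2\le n\exp\big(o(\sqrt{\log n})\big). \tag{7.1}$$
This restricts the slowly varying functions that can occur in [11, Theorem 18.2.3] under that moment assumption. For instance, $\exp(\sqrt{\log n})$ cannot occur.

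The bound (7.1) is optimal even for bounded sequences. Given positive $a_n\to0$, choose a rate with $\psi_n/a_n\to\infty$ and $\Lambda(\infty)=\infty$. Since $\Lambda(n)\ge\psi_n\sqrt{\log n}$ for large $n$, (6.7) gives $ES_n^2\ge n\exp(a_n\sqrt{\log n})$ infinitely often.

A related square summability over scales appears in the spectral characterization of absolutely regular Gaussian sequences [12, Chapter IV]. The argument of section 3 uses no Gaussian structure.

### 7.3. Concluding remarks

Within the class described by (A1), a uniform mixing rate guarantees a mean square error $O(\varepsilon)$ if and only if $\sum\psi_n/(n\sqrt{\log n})<\infty$. The same criterion decides whether it guarantees stability in distribution at scale $\sqrt\varepsilon$. These are statements about the whole class of signals with a given rate, and a particular slowly mixing signal may behave better.

We have not determined the best constant multiplying $\Lambda$ in the exponent. The case of exactly two moments is not covered, since Lemma 3.3 uses $p>2$. Unbounded regressors would require an additional hypothesis ensuring stability of the matrix products in (4.3).
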